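# Timing as a Nuisance: When Maximum Likelihood Loses to Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent chooses how long to wait between observations, its $k$-step transitions are powers of one matrix, and it is natural to fit that matrix by maximum likelihood to the data from all delays. Zhou et al. (2024) proposed this *timing-aware* estimator. With $S$ states, a fixed number of actions, and $n$ samples for each state, action and delay $k\le K$, they bounded its error by $\tilde O(S/\sqrt n)$. In this work, we give matching worst-case lower bounds in two regimes. For every $K\ge2$ and every $n$ between a large constant and a small multiple of $S^2$, there is a chain on which, with high probability, every likelihood maximizer assigns probability near zero to an event of probability one. For large $S$, $n\gg S^2\log(nK)$ and $K\gg\sqrt n/S$, there is a chain on which every maximizer overestimates one transition probability by order $S/\sqrt n$, which is $S$ times the error of its empirical frequency. Maximum likelihood can thus be polynomially worse than ignoring the timing structure, and at moderate observation costs so can the policy planned from it. We also give a closed-form timing-aware estimator that attains the minimax rate $\min\{1,\sqrt{S/(nk)}\}$ at every delay $k$, up to logarithms.

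## 1 INTRODUCTION

Clinical records mix follow-up visits made after one month with visits made after two, or twelve. If the disease evolves as a Markov chain, every visit carries information about the same monthly transition matrix. An analyst can tabulate each follow-up interval separately, or fit one matrix to all of them. The second option uses a correct model with far fewer parameters, and so appears to be the safer one.

Zhou et al. (2024) brought this choice to reinforcement learning. In their *timing-as-an-action* setting, the agent selects an action together with the delay until its next observation. With $S$ states, $A$ actions, $K$ delays and $n$ samples per triple, they bound the largest $\ell_1$ transition error by $\tilde O(S\sqrt{AK/n})$ for separate tabulation and by $\tilde O(S\sqrt{A/n})$ for pooled maximum likelihood. Their theoretical case for pooling rests on comparing these two upper bounds. A standard concentration inequality already improves the first to $\tilde O(\sqrt{S/n})$. This leaves the question of whether the second can be improved in the same way.

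In this work, we show that it cannot. We construct chains on which pooled maximum likelihood has constant error until $n$ is of order $S^2$, even with two delays. For $n\gg S^2\log(nK)$ we construct chains on which its error is of order $S/\sqrt n$, provided $S$ is large and $K\gg\sqrt n/S$. The model is correctly specified, the results hold for every global maximizer, and the error falls on a row that has been sampled directly $n$ times. The gap is larger for control. With a fixed discount factor and a moderate observation cost, the pooled model can fail at $n$ of order $S^2$, whereas tabulation with exact rewards needs only $n$ of order $\log(SAK)$. Finally, we show that the timing structure does help when used differently: an average of products of empirical matrices is minimax optimal at every delay, up to logarithms.

## 2 TIMING-AS-AN-ACTION

We use the model of Zhou et al. (2024).

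**Timing-as-an-action MDP** There is a state space $\mathcal S$ of size $S$, a set of $A$ actions, and delays $k\in\{1,\dots,K\}$. Action $a$ has a stochastic matrix $P_a$ and a deterministic reward vector $R_a\in[0,1]^S$. The discount factor is $\gamma\in(0,1)$, we write $H=1/(1-\gamma)$, and each interaction costs a known $C\ge0$. Choosing $(a,k)$ in state $s$ repeats $a$ for $k$ steps. The agent sees only the final state, drawn from $P_a^k(s,\cdot)$, and the accumulated reward, whose mean is

$$G(s,a,k)=-C+\sum_{j=0}^{k-1}\gamma^j(P_a^jR_a)(s).\tag{1}$$

**Value functions** The optimal values are the unique solution of

$$Q^*(s,a,k)=G(s,a,k)+\gamma^k(P_a^kV^*)(s),\qquad V^*(s)=\max_{a,k}Q^*(s,a,k).\tag{2}$$

The *loss* of a policy $\pi$ is $V^*(s_0)-V^\pi(s_0)$, where $s_0$ is the starting state.

**Generative setting** The learner receives $n$ independent samples for every $(s,a,k)$. All our results concern this setting. We drop the index $a$ when discussing one action, and write $N_k(s,x)$ for the number of delay-$k$ samples from $s$ that end at $x$.

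For a set of states $T$, we write $P(s,T)=\sum_{t\in T}P(s,t)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $\tilde O$ also hides logarithms, and $\gg$ means larger by a sufficiently large constant factor.

## 3 RELATED WORK

Our results are closest to the analysis of Zhou et al. (2024), whose estimator, sampling scheme and error metric we keep. Their Lemma 3 uses a bracketing argument for maximum likelihood (Wong and Shen, 1995; Agarwal et al., 2020). That argument bounds the sum of squared errors over all rows, and they then bound the worst row by this sum. We show that a single row can carry the whole sum, up to a logarithm.

Likelihood methods for Markov processes seen at unequal intervals are well established in biostatistics (Kalbfleisch and Lawless, 1985; Craig and Sendi, 2002). Barsotti et al. (2014) treat unknown random intervals, and Wolfer and Kontorovich (2021) give minimax bounds for a fully observed trajectory. In model-based control, Jiang (2024) exhibits failures of a multi-step reward-prediction loss. Somalwar et al. (2025) compare one-step and direct multi-step predictors for linear systems, and study numerically a one-step model trained on a multi-step loss. We are not aware of earlier lower bounds separating the multi-delay likelihood from empirical counts.

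It has long been known that many nuisance parameters can bias maximum likelihood (Neyman and Scott, 1948), and that minimum contrast estimators can miss the minimax rate (Birgé and Massart, 1993). The mechanism closest to ours appears in Proposition 1.5 of Chatterjee (2014), where least squares drifts toward the part of a specially designed convex set that can fit more noise. Here the model class is prescribed and the likelihood is not concave. Much of our work therefore goes into determining the support of its global maximizers. The first-order identities that we then use are the fixed-point equations of the EM algorithm (Dempster et al., 1977).

## 4 METHODS

### 4.1 Learning Algorithms

**Timing-naive counts** This estimator treats each delay separately: $\widetilde P_k(s,x)=N_k(s,x)/n$. We set $\widetilde P_0=I$.

**Timing-aware maximum likelihood** The estimator in equation (5) of Zhou et al. (2024) separates over actions. For each action it returns the powers of

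$$\widehat P\in\operatorname*{argmax}_{M\text{ stochastic}}L(M),\qquad L(M)=\sum_{k=1}^K\sum_{s,x}N_k(s,x)\log M^k(s,x).\tag{3}$$

**Averaged products** We propose a second timing-aware estimator, which requires no optimization:

$$\overline P_k=\frac1{\lceil k/2\rceil}\sum_{0\le j<k/2}\widetilde P_j\widetilde P_{k-j}.\tag{4}$$

**Planning** The learner substitutes its estimates into (1) and (2) and acts greedily. Since rewards are deterministic, the delay-one samples reveal $R$ exactly, and we use these values by default. Zhou et al. (2024) instead fit $R$ by least squares to the accumulated rewards, using (1) with the estimated transitions. Our lower bounds cover both choices.

### 4.2 Analysis

All proofs are in Appendix A. We first record two upper bounds that follow from known arguments. The first is the usual multinomial bound (Weissman et al., 2003). The second is Lemma 3 of Zhou et al. (2024), applied to one action at a time.

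**Lemma 1.** *Each of the following holds with probability at least $1-\delta$:*

$$\max_{s,a,k}\|\widetilde P_{a,k}(s,\cdot)-P_a^k(s,\cdot)\|_1\lesssim\sqrt{\frac{S+\log(AK/\delta)}n},$$

$$\max_{s,a,k}\|\widehat P_a^k(s,\cdot)-P_a^k(s,\cdot)\|_1\lesssim\sqrt{\frac{S^2\log(2nSK)+\log(A/\delta)}n}.$$

The second bound says nothing for $n\le S^2$. Our first theorem shows that maximum likelihood can fail almost completely in that range.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. Let $K\ge2$ and $c_\eta\le n\le S^2/c_\eta$. There are an $S$-state chain $P$, a state $h$ and a set $T$ with $P(h,T)=1$ such that, with probability at least $0.99$, every maximizer of (3) satisfies*

$$\widehat P(h,T)\le\eta.$$

The $\ell_1$ error is then at least $2-2\eta$, although all $n$ one-step samples from $h$ end in $T$. When $K=1$, maximum likelihood coincides with counting. So for $n$ a small multiple of $S^2$, adding correctly modeled two-step data raises the error from $O(S^{-1/2})$ to nearly its largest possible value.

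With more delays, the gap persists at high accuracy.

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let*

$$S\ge c_0,\qquad n\ge c_0S^2\log(nK),\qquad K\ge c_0\sqrt n/S.$$

*There is an $S$-state chain $P$, depending only on $S$ and $K$, with an entry $P(h,w)=1/2$ such that, with probability at least $0.99$, every maximizer of (3) satisfies*

$$\widehat P(h,w)\ge\frac12+\frac{c_1S}{\sqrt n}.$$

This matches Lemma 1 up to a factor of order $\sqrt{\log(nK)}$. The empirical frequency estimates the same entry with standard deviation $1/(2\sqrt n)$.

Next we determine how much the timing structure is worth to an arbitrary estimator.

**Theorem 3.** *With probability at least $1-\delta$, simultaneously for all $s,a$ and $k\le K$,*

$$\|\overline P_{a,k}(s,\cdot)-P_a^k(s,\cdot)\|_1\lesssim\sqrt{\frac{S+\log(Ak/\delta)}{nk}}.$$

*Conversely, let $S\ge4$ and $k\le K$. Every estimator of $P^k$ has expected $\ell_1$ error $\gtrsim\min\{1,\sqrt{S/(nk)}\}$ on some row of some $S$-state chain with zero rewards.*

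Sharing information across delays therefore improves the worst-case rate at delay $k$ by a factor $\sqrt k$. The error bound for $\overline P$, maximized over delays, does not depend on $K$.

Finally, we turn to policies. Part (a) below is the usual plug-in argument (Kearns and Singh, 1999), included for comparison.

**Proposition 1.** *(a) With probability at least $1-\delta$, the policy planned from $\widetilde P$ and the exact rewards has loss $\lesssim(1+C)H^3\sqrt{\log(2SAK/\delta)/n}$. The same holds for $\overline P$ with $K$ removed from the logarithm.*

*(b) Let $C\le\gamma H/4$. Under the hypotheses of Theorem 1 with $\eta=1/8$, there is an MDP with two actions on which the policy planned from $\widehat P$ has loss at least $\gamma H/2$. Under those of Theorem 2, there is one on which it has loss at least $c_1\gamma HS/(2\sqrt n)$. Each statement holds with probability at least $0.99$, for exact or least-squares rewards.*

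## 5 HARD ENVIRONMENTS

We now define the two chains and give the intuition behind them. Each has a set $U$ of $m$ *sources*, a *hub* $h$, a set $T$ of *targets*, an alternative outcome $w$, and an absorbing state $z$. Write $Y=T\cup\{w\}$. Every state whose row is not specified moves to $z$ with probability one.

**Relay Environment (Theorem 1)** Put

$$m=\left\lceil\sqrt{2^{13}n/\eta}\right\rceil,\qquad p=\frac{16}{\eta m}.$$

There are $m$ targets, and each source $u$ has a private *relay* $r_u$. This uses $3m+3$ states, and unused states bring the total to $S$. The transitions are

$$P(u,h)=p,\qquad P(u,r_u)=1-p,\qquad P(r_u,w)=1,\qquad P(h,t)=1/m\quad(t\in T).$$

In the two-step data, each source reaches only a small fraction of the targets. Explaining these arrivals through the hub spends probability on all the targets. Explaining them through fictitious edges $r_u\to t$ spends it only where it is needed. Summed over the sources, this saving outweighs the hub's own $n$ samples, and the likelihood redirects the hub to $w$.

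**Slow Progression Environment (Theorem 2)** Put $m=2\lfloor(S-3)/4\rfloor$ and $|T|=S-3-m$. For a small absolute constant $\kappa$, let $p=\kappa/(mK)$ and

$$P(u,u)=1-\frac\kappa K,\qquad P(u,h)=p,\qquad P(u,z)=\frac\kappa K-p,$$

$$P(h,w)=\frac12,\qquad P(h,t)=\frac1{2|T|}\quad(t\in T).$$

Each source–target pair is now seen on the order of $n/S^2$ times over all delays, with relative noise of order $S/\sqrt n$. A fictitious edge $u\to t$ can absorb an upward fluctuation. It is cheap because only one of the $K$ delays contradicts it. No edge can absorb a downward fluctuation, since probabilities are nonnegative. The remaining residuals all push the hub away from $T$.

## 6 DISCUSSION

For a fixed number of actions, the transition bound of Zhou et al. (2024) cannot be improved for their estimator by more than logarithmic factors, in the two regimes above. Other estimators do much better on the same data. The timing constraint itself is harmless: any stochastic matrix whose powers lie within the radii of Theorem 3 around $\overline P_k$ has at most twice those errors. The difficulty comes from using the likelihood to choose among such matrices.

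Our lower bounds are worst-case statements about exact maximizers, and we have not optimized their constants. They do not conflict with the gains that Zhou et al. observed in small environments. Two questions remain open: the worst-case rate of (3) when $K$ is bounded and $n\gg S^2$, and whether a simple penalty can restore the rate of Theorem 3.

## References

Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. In *NeurIPS*.

Barsotti, F., De Castro, Y., Espinasse, T., and Rochet, P. (2014). Estimating the transition matrix of a Markov chain observed at random times. *arXiv:1405.0384*.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97:113–150.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6):2340–2381.

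Craig, B. A. and Sendi, P. P. (2002). Estimation of the transition matrix of a discrete-time Markov chain. *Health Economics*, 11(1):33–42.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39(1):1–38.

Jiang, N. (2024). A note on loss functions and error compounding in model-based reinforcement learning. *arXiv:2404.09946*.

Kalbfleisch, J. D. and Lawless, J. F. (1985). The analysis of panel data under a Markov assumption. *Journal of the American Statistical Association*, 80:863–871.

Kearns, M. and Singh, S. (1999). Finite-sample convergence rates for Q-learning and indirect algorithms. In *NeurIPS 11*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32.

Somalwar, A., Lee, B. D., Pappas, G. J., and Matni, N. (2025). Learning with imperfect models: When multi-step prediction mitigates compounding error. *arXiv:2504.01766*.

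Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, HP Laboratories.

Wolfer, G. and Kontorovich, A. (2021). Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli*, 27(1):532–553.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2):339–362.

Zhou, H., Huang, A., Azizzadenesheli, K., Childers, D., and Lipton, Z. C. (2024). Timing as an action: Learning when to observe and act. In *AISTATS*, PMLR 238.

## A Proofs for Section 4

A maximizer $M$ of (3) satisfies $L(M)\ge L(P)>-\infty$. It therefore gives positive probability to every observed outcome, and $L$ is smooth near $M$. Ratios and log-likelihood terms with a zero count are read as zero.

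### A.1 Proof of Lemma 1

For fixed $f\in[0,1]^S$, Hoeffding's inequality gives

$$\Pr\big[((\widetilde P_k-P^k)f)(s)\ge t\big]\le e^{-2nt^2}.\tag{5}$$

The $\ell_1$ error is twice the largest such deviation over the $2^S$ indicator functions. A union bound proves the first claim.

For the second claim, define

$$d^2(M,M')=\sum_{k=1}^K\sum_{s,x}\Big(\sqrt{M^k(s,x)}-\sqrt{M'^k(s,x)}\Big)^2.$$

By Cauchy–Schwarz, every row of $M^k-P^k$ has $\ell_1$ norm at most $2d(M,P)$. It suffices to apply the next lemma to each action with failure probability $\delta/A$.

**Lemma 2.** *With probability at least $1-\delta$, every maximizer $M$ satisfies $n\,d^2(M,P)\lesssim S^2\log(2nSK)+\log(1/\delta)$.*

*Proof.* Let $g=1/(nS^2K^2)$, and round each entry of $M$ up to a multiple of $g$ to obtain $M_+$. There are at most $(1+1/g)^{S^2}$ possible roundings of stochastic matrices. We have $M_+^k\ge M^k$ entrywise, and each row of $M_+^k$ has mass at most $(1+Sg)^K\le1+2/(nSK)$. The excess mass, summed over $(s,k)$, is thus at most $2/n$. In particular $d^2(M,M_+)\le2/n$.

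For any fixed rounding,

$$\mathbb E\,e^{(L(M_+)-L(P))/2}=\prod_{s,k}\Big(\sum_x\sqrt{M_+^k(s,x)P^k(s,x)}\Big)^n\le e^{1-nd^2(M_+,P)/2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every rounding with $L(M_+)\ge L(P)$ has

$$nd^2(M_+,P)\le2+2S^2\log(1+1/g)+2\log(1/\delta).$$

This includes the rounding of each maximizer. The triangle inequality for $d$ completes the proof. □

### A.2 Proof of Theorem 1

Use the relay environment. Fix $\eta$ and take $c_\eta$ large. Then $3m+3\le S$ and $p\le1/8$, and the definition of $m$ gives $np\le m/512$. Write

$$N_{uh}=N_1(u,h),\qquad N_{uy}=N_2(u,y)\ \ (y\in Y),\qquad N_{uT}=\sum_{t\in T}N_{ut}=n-N_{uw}.$$

We work on the event that, for all $u\in U$ and $t\in T$,

$$np/2\le N_{uh}\le2np,\qquad N_{uT}\le2np,\qquad\sum_{u'\in U}N_{u't}\le2np.\tag{6}$$

Each of these counts is binomial with mean $np$. By Chernoff bounds, (6) fails with probability at most $4me^{-np/8}$. Both $m$ and $np$ are of order $\sqrt{n/\eta}$, so this is below $0.01$ for large $n$.

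Call a stochastic matrix *layered* if each source $u$ moves into $\{h,r_u\}$, the hub and relays move into $Y$, and all other states move to $z$. A layered matrix gives probability one to every sample that ends at $z$.

**Lemma 3.** *On the event (6), for large $n$, every maximizer $M$ is layered.*

*Proof.* Split $L=L_h+\sum_uL_u+L_0$ according to whether a sample starts at $h$, in $\{u,r_u\}$, or elsewhere. Since both $h$ and $r_u$ are observed from $u$, both $M(u,h)$ and $M(u,r_u)$ are positive. Define a layered matrix $M'$ by

$$M'(u,h)=M(u,h),\qquad M'(h,t)=M(h,t),\qquad M'(r_u,t)=\frac{\sum_{x\ne h}M(u,x)M(x,t)}{1-M(u,h)}$$

for $t\in T$. The remaining mass goes from $u$ to $r_u$, and from $h$ and $r_u$ to $w$.

This change does not decrease $L_h$, and $L_0(M')=0$. Moreover $M'^2(u,t)=M^2(u,t)$ and $M'^2(u,w)=1-M^2(u,T)\ge M^2(u,w)$. With $\phi_u=(1-M(u,h))/M(u,r_u)\ge1$, it follows that

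$$L_u(M')-L_u(M)\ge(n-N_{uh})\log\phi_u+n\log\frac{M'(r_u,w)}{M(r_u,w)},\tag{7}$$

where

$$M'(r_u,w)=\frac{\sum_{x\ne h}M(u,x)(1-M(x,T))}{1-M(u,h)}\ge\frac{M(r_u,w)}{\phi_u}.\tag{8}$$

We first show that $M(x,T)\le1/2$ for all $x\ne h$. Consider *default rows* for $u$ and $r_u$, in which $u$ moves to $h$ with probability $p$ and $r_u$ moves to each target with probability $p/m$. In any layered matrix with these rows, the two-step probabilities from $u$ are at least $(1-p)^2$ for $w$ and $(1-p)p/m$ for each target. By (6), such a matrix has $L_u\ge-\omega$ whatever its other rows, where

$$\omega=O(np\log(m/p))=o(n).$$

Form $M''$ from $M'$ by installing the default rows wherever $L_u(M)<-\omega$. For these sources, $L_u(M'')\ge L_u(M)$. For each other source, $(n/2)\log(1/M(u,r_u))\le\omega$, so $\log\phi_u\le2\omega/n$. By (7) and (8), its term decreases by at most $N_{uh}\log\phi_u\le4p\omega$.

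Suppose that $M(x,T)>1/2$ for some $x\ne h$. None of the $n$ one-step samples from $x$ lies in $T$, so together they contribute at most $-n\log2$ to $L(M)$. The term $L_u$ or $L_0$ containing them gains at least $n\log2-\omega$. Since $mp=16/\eta$,

$$L(M'')-L(M)\ge n\log2-\omega-4mp\,\omega>0$$

for large $n$, a contradiction.

We may therefore use $1-M(x,T)\ge1/2$ in (8), which gives

$$M'(r_u,w)\ge M(r_u,w)\frac{1+\phi_u}{2\phi_u}\ge\frac{M(r_u,w)}{\sqrt{\phi_u}}.$$

The right side of (7) is now at least $(n/2-N_{uh})\log\phi_u$, and $N_{uh}\le n/4$. Maximality forces $\phi_u=1$ for all $u$, so the source rows of $M$ are layered.

Every sample is now at least as likely under $M'$ as under $M$, and hence equally likely. The one-step samples ending at $z$ give $M(x,z)=1$ for each $x$ that is not a source, relay or hub. The two-step samples from $u$ to $w$ give $M^2(u,Y)=1$, and therefore $M(h,Y)=M(r_u,Y)=1$. □

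*Proof of Theorem 1.* For a layered maximizer, write $\alpha_u=M(u,h)$, $\beta_y=M(h,y)$, $\lambda_{uy}=M(r_u,y)$ and $f_{uy}=\alpha_u\beta_y+(1-\alpha_u)\lambda_{uy}$. Then

$$L=\sum_{t\in T}N_1(h,t)\log\beta_t+\sum_u\Big[N_{uh}\log\alpha_u+(n-N_{uh})\log(1-\alpha_u)+n\log\lambda_{uw}+\sum_{y\in Y}N_{uy}\log f_{uy}\Big].$$

Let $E_{uy}=N_{uy}\alpha_u\beta_y/f_{uy}\le N_{uy}$ be the count attributed to the hub, and let $E_u=\sum_yE_{uy}\le n$. At a maximizer $\theta$ over a simplex, the multiplier $\Lambda=\sum_y\theta_y\partial_yL$ satisfies $\partial_yL\le\Lambda$ and $\theta_y\partial_yL=\Lambda\theta_y$ for all $y$.

*Relay rows.* The multiplier of row $r_u$ is $2n-E_u\in[n,2n]$. Hence, for $t\in T$,

$$(1-\alpha_u)N_{ut}/f_{ut}\le2n,\qquad\lambda_{ut}\le N_{ut}/n.\tag{9}$$

The second inequality gives $\lambda_{uw}\ge N_{uw}/n$. Since $f_{uw}\ge\beta_w\lambda_{uw}$, we obtain $E_{uw}\le n\alpha_u$.

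*Source rows.* Stationarity in $\alpha_u$ gives $2n\alpha_u=N_{uh}+E_u$. Together with $0\le E_u\le n\alpha_u+N_{uT}$ and (6), this yields $p/4\le\alpha_u\le4p\le1/2$.

*Hub row.* Its multiplier satisfies

$$\Lambda\ge\frac{\partial L}{\partial\beta_w}=\sum_u\frac{\alpha_uN_{uw}}{f_{uw}}\ge\frac{mnp}8,\qquad\Lambda\,M(h,T)=n+\sum_{u}\sum_{t\in T}E_{ut}.$$

By (9), $E_{ut}\le16np\beta_t$. For each $t$, (6) shows that $E_{ut}$ is nonzero for at most $2np\le m/256$ sources. Therefore

$$\frac{mnp}8M(h,T)\le n+\frac{mnp}{16}M(h,T),$$

and $M(h,T)\le16/(mp)=\eta$. □

### A.3 Proof of Theorem 2

Use the slow progression environment, and put $X=\{h\}\cup Y$. We choose $\kappa\le1/10$ small first, and then $c_0$ large. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\kappa$. The notation $o(\cdot)$ refers to $c_0\to\infty$ with $\kappa$ fixed, uniformly over all admissible $S,n,K$ and all states. The hypotheses imply $K\ge c_0$ and $m\asymp|T|\asymp S$.

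Let $q=1-\kappa/K$. For $u\in U$ and $y\in Y$,

$$P^k(u,u)=q^k,\qquad P^k(u,h)=q^{k-1}p,\qquad P^k(u,y)=\mathbf 1\{k\ge2\}\,q^{k-2}p\,P(h,y).$$

Consequently $\kappa k/(2K)\le P^k(u,z)\le\kappa k/K$ for $k\le K$. In this subsection counts are pooled over delays: $N_{sv}=\sum_kN_k(s,v)$ and $N_{uT}=\sum_{t\in T}N_{ut}$. Set

$$\bar N=\mathbb EN_{uh},\qquad B=m\bar N\in[\kappa n/2,\kappa n],\qquad\zeta=c_0^{-1/4}m/\sqrt n.$$

Then $\zeta=o(1)$, $1/K=o(\zeta)$ and $\zeta\gtrsim m^{3/4}/\sqrt n$. Fix a partition of $U$ into pairs, and define

$$Z=\sum_{\text{pairs }\{u,u'\}}\ \sum_{t\in T}|N_{ut}-N_{u't}|.$$

**Lemma 4.** *With probability $1-o(1)$, the following hold for every source $u$ and every maximizer $M$.*

1. $d^2(M,P)=o(1)$.
2. $N_{uz}\ge\kappa nK/8$, $\ \sum_kN_k(u,z)/k\le2\kappa n$, *and* $N_1(u,z)\le\kappa n/K+\sqrt{n\log m}$.
3. *Each of $N_{uh}$, $2N_{uw}$ and $2N_{uT}$ is within $\zeta\bar N$ of $\bar N$, and $N_{hw}\ge n/2-\zeta B$.*
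4. $Z\gtrsim m\sqrt B$.

*Proof.* Item 1 is Lemma 2 with $\delta=1/S$.

The first two quantities in item 2 are sums of independent $[0,1]$ variables, with means at least $\kappa nK/4$ and at most $\kappa n$ respectively. Chernoff bounds apply to them. Hoeffding's inequality gives the third bound with failure probability $m^{-2}$ per source.

The first three quantities in item 3 have means in $[(1-1/K)\bar N,\bar N]$. Since $1/K=o(\zeta)$ and $\zeta^2\bar N\gtrsim\kappa\sqrt m$, Chernoff bounds and a union bound apply. The bound on $N_{hw}$ follows from Hoeffding's inequality and $\zeta B\gtrsim\kappa m^{3/4}\sqrt n$.

For item 4, each $N_{ut}$ is a sum of independent Bernoulli variables with total variance $\asymp B/m^2$, and $B/m^2\ge1$. Thus $N_{ut}-N_{u't}$ is centered, with second moment $\asymp B/m^2$ and fourth moment $\lesssim B^2/m^4$. Hölder's inequality gives $\mathbb E|N_{ut}-N_{u't}|\gtrsim\sqrt B/m$, so $\mathbb EZ\gtrsim m\sqrt B$. The inner sums in $Z$ are independent across pairs and have second moments $\lesssim B$. Hence $\operatorname{Var}Z\lesssim mB$, and Chebyshev's inequality applies. □

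The rest of the proof is deterministic. Fix a sample satisfying Lemma 4 and a maximizer $M$. Item 1 implies

$$\sum_{k=1}^K\ \sum_{s,x:\,P^k(s,x)=0}M^k(s,x)=o(1).\tag{10}$$

Define

$$\tau(y)=\sum_{i=0}^{K-1}\big(1-M^i(y,z)\big),\qquad\mu(x)=\sum_{u\in U}\max_{0\le j<K}M^j(u,x),\qquad e_u=\sum_{k=1}^KM^k(u,\mathcal S\setminus\{u,z\}).$$

Clearly $\tau(y)\ge1$ for $y\ne z$. From (10),

$$\tau(z)=o(1),\qquad\tau(x)\le3\ \ (x\in X),\qquad\sum_{s\ne u}\sum_{j\le K}M^j(s,u)=o(1)\ \ (u\in U).\tag{11}$$

**Lemma 5.** *For $u\in U$ and $1\le k\le K$, we have $e_u=o(1)$, $M(u,u)^K\ge1/2$ and $M^k(u,z)\asymp\kappa k/K$. Moreover $\mu(z)\lesssim\kappa m$, and $\mu(x)\lesssim\kappa/K$ for $x\in X$.*

*Proof.* The analogue of $e_u$ under $P$ is at most $2\kappa/m$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ and item 1 give $e_u=o(1)$ and $\sum_ue_u\le5\kappa$.

By (11), the probability of leaving $u$ and being back at time $K$ is $o(1)$. So item 1 gives $M(u,u)^K=q^K+o(1)$. It follows that $M(u,u)^K\ge1/2$ and $1-M(u,u)=(\kappa+o(1))/K$.

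Considering paths that stay at $u$ until their last step gives $M(u,\mathcal S\setminus\{u,z\})\le2e_u/K$. Hence $M(u,z)=(\kappa+o(1))/K$. Since $M^i(z,z)\ge1/2$ for $i<K$,

$$\tfrac14kM(u,z)\le M^k(u,z)\le k(1-M(u,u)).$$

This proves the claims about $M^k(u,z)$ and $\mu(z)$.

For $t\in T$ and $2\le k\le K$, we have $M^k(t,X)\ge M^{k-1}(t,z)M(z,X)\ge M(z,X)/2$. Summing and using (10) gives $M(z,X)=o(1/(mK))$. Now decompose a path from a source to $X$ at its last entrance into $X$. Since $\tau\le3$ on $X$ and $\mu\le2$ on $U$, for $x\in X$ we obtain

$$\mu(x)\le3\sum_{s\notin X}\mu(s)M(s,X)\le\frac{12}K\sum_ue_u+3m\,M(z,X)\lesssim\frac\kappa K.\qquad\square$$

Define the likelihood ratios

$$\rho_k(s,v)=\frac{N_k(s,v)}{nM^k(s,v)},\qquad\bar\rho(s,v)=\sum_{k=1}^K\rho_k(s,v).$$

Lemma 5 and item 2 give, for every source,

$$\bar\rho(u,u)\le2K,\qquad\bar\rho(u,z)\asymp K,\qquad\sum_kk\rho_k(u,z)\gtrsim K^2.\tag{12}$$

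For $s\notin U$ and $(s,k)\ne(h,1)$, the vector $\rho_k(s,\cdot)$ is supported on $z$, with $1\le\rho_k(s,z)\le1+o(1)$. The vector $\rho_1(h,\cdot)$ is supported on $Y$, with $\rho_1(h,w)\ge N_{hw}/n\ge1/3$.

**Lemma 6.** *We have $M(x,z)=1$ for $x\in Y\cup\{z\}$, $M(h,Y)=1$, and $M(u,u')=0$ for distinct sources $u,u'$.*

*Proof.* The gradient of $L/n$ is

$$W(x,y)=\sum_{s,v}\ \sum_{\substack{i,j\ge0\\ i+j<K}}M^j(s,x)\,M^i(y,v)\,\rho_{i+j+1}(s,v).\tag{13}$$

By optimality, $M(x,y)>0$ implies $W(x,y)\ge W(x,y')$ for all $y'$.

*Step 1: the pooled ratios are bounded.* We show that $\rho^*=\max_{u\in U,\,v}\bar\rho(u,v)/K$ is $O(1)$. By (12), it suffices to bound $\bar\rho(u,x)$ for $x\in X$. Since $M(u,z)>0$, we have $W(u,x)-W(u,z)\le0$. Expand this difference using (13). Note that $\sum_s\max_{j<K}M^j(s,u)\le2$ by (11), and that $\bar\rho(s,z)\lesssim K$ for every $s$.

- The terms with $s=u$, $i=0$, $v=x$ contribute at least $\bar\rho(u,x)/2$.
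- The terms with $v=z$ contribute at least $-O(K)\tau(x)=-O(K)$.
- Any other negative term has $i\ge1$ and $v\ne z$, and hence $s\in U$. These terms contribute at least $-2\tau(z)\rho^*K$.

Thus $\rho^*\le O(1)+o(1)\rho^*$, and so $\rho^*=O(1)$.

*Step 2: splitting the gradient.* Let $W_U$ collect the terms of (13) with $s\in U$. Then

$$W(x,y)=\mathbf 1\{x=h\}\rho_1(h,y)+\sum_{i<K}M^i(y,z)\,g_i(x)+W_U(x,y),$$

where

$$g_i(x)=\sum_{s\notin U}\ \sum_{j<K-i}M^j(s,x)\rho_{i+j+1}(s,z).$$

Comparing both rows with the point mass at $z$ gives $\sum_{i<K}\|M^i(y,\cdot)-M^i(y',\cdot)\|_1\le2(\tau(y)+\tau(y'))$. By Step 1,

$$|W_U(x,y)-W_U(x,y')|\lesssim K\mu(x)\big(\tau(y)+\tau(y')\big).\tag{14}$$

*Step 3: excluding edges.* We show that each unwanted edge has a strictly smaller gradient than another edge in its row. We use (14) and Lemma 5, with $\kappa$ small enough.

Let $x\in Y$ and $y\ne z$. The term $s=x$, $j=0$ gives $g_i(x)\ge1$, and (10) gives $g_i(x)\le3$. Hence

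$$W(x,z)-W(x,y)\ge\tau(y)-3\tau(z)-O(\kappa)\tau(y)>0.$$

Next let $x=z$ and $y\ne z$. We have $g_i(z)\lesssim mK$ for all $i$, and the terms with $s\in T$ give $g_i(z)\gtrsim mK$ for $i\le K/2$. Also,

$$\sum_{i\le K/2}(1-M^i(y,z))\gtrsim\tau(y).$$

Indeed, for $y\in X$ the first term is one and $\tau(y)\le3$, while for $y\in U$ every term is at least $1/2$. Therefore

$$W(z,z)-W(z,y)\ge mK\big[\Omega(\tau(y))-o(1)-O(\kappa)\tau(y)\big]>0.$$

This proves $M(x,z)=1$ for $x\in Y\cup\{z\}$. In particular $\tau(w)=1$.

Now let $x=h$ and $y\notin Y$. Since $\rho_1(h,z)=0$, (10) gives $g_0(h)=o(1)$. For $1\le i<K$ we have $g_i(h)\ge1$ and $M^i(w,z)=1$. Hence

$$W(h,w)-W(h,y)\ge\tfrac13+(\tau(y)-1)_+-o(1)-O(\kappa)(\tau(y)+1)>0.$$

Finally, let $u\ne u'$ be sources. By the cases already proved, only sources can reach $u$. Expand $W(u,z)-W(u,u')$ using (13). The terms with $s\ne u$ total $o(K^2)$ in absolute value, by (11) and Step 1. The terms with $s=u$ and $v\ne z$ have $v\in X\cup\{u\}$, and contribute at least $-\rho^*Ke_{u'}=-o(K)$. The terms with $s=u$ and $v=z$ contribute

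$$\sum_{i+j<K}M^j(u,u)\big(1-M^i(u',z)\big)\rho_{i+j+1}(u,z)\ge\frac14\sum_kk\rho_k(u,z)\gtrsim K^2.$$

So $W(u,z)>W(u,u')$. □

*Proof of Theorem 2.* By Lemma 6, $M$ is described by $q_u=M(u,u)$, $\alpha_u=M(u,h)$, $\lambda_{uy}=M(u,y)$ for $y\in Y$, and a distribution $\beta=M(h,\cdot)$ on $Y$. The remaining mass of each source row is positive and goes to $z$. With $f_{uy}=\alpha_u\beta_y+q_u\lambda_{uy}$,

$$M^k(u,h)=q_u^{k-1}\alpha_u,\qquad M^k(u,y)=q_u^{k-2}f_{uy}\quad(k\ge2),$$

$$M^k(u,z)=1-q_u^k-q_u^{k-1}\Big(\alpha_u+\sum_y\lambda_{uy}\Big)-\mathbf 1\{k\ge2\}\,q_u^{k-2}\alpha_u.$$

No one-step sample from a source ends in $Y$. We differentiate $L$ within this family. Define

$$\Gamma_u=n\sum_{k=1}^Kq_u^{k-2}\rho_k(u,z),\qquad F_u=\alpha_u\Gamma_u,\qquad D_{uy}=(F_u\beta_y-N_{uy})_+.$$

Thus $D_{uy}$ is the shortfall of an observed count below the fitted flow through the hub. Write $D_u=\sum_yD_{uy}$, $D_w=\sum_uD_{uw}$ and $D=\sum_uD_u$.

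*Direct edges.* We have $\partial L/\partial\lambda_{uy}=q_u(N_{uy}/f_{uy}-\Gamma_u)\le0$, with equality if $\lambda_{uy}>0$. The quantity $E_{uy}=N_{uy}\alpha_u\beta_y/f_{uy}$ is therefore at most $F_u\beta_y$, with equality if $\lambda_{uy}>0$. It is also at most $N_{uy}$, with equality if $\lambda_{uy}=0$. Hence

$$E_{uy}=\min\{N_{uy},F_u\beta_y\}=F_u\beta_y-D_{uy}.\tag{15}$$

*Edges into the hub.* Since $N_{uh}>0$, we have $\alpha_u>0$. Stationarity in $\alpha_u$ gives

$$N_{uh}+\sum_yE_{uy}=(2-\epsilon_u)F_u,\qquad\epsilon_u=1-q_u+\frac{n\rho_1(u,z)}{q_u\Gamma_u}.$$

By (12), $\Gamma_u\gtrsim nK$. Lemma 5 and item 2 then give $0\le\epsilon_u\lesssim1/K+N_1(u,z)/(\kappa n)=o(\zeta)$. Substituting (15) yields $(1-\epsilon_u)F_u=N_{uh}-D_u$. By item 3,

$$(1-\zeta)\bar N-D_u\le F_u\le(1+3\zeta)\bar N.\tag{16}$$

*Hub row.* For some multiplier $\Lambda$, we have $\Lambda\beta_y=N_{hy}+\sum_uE_{uy}$ for all $y\in Y$. Substituting (15) and summing over $y$ gives $\Lambda-\sum_uF_u=n-D$. Hence $(n-D)\beta_w=N_{hw}-D_w$. With $b=\beta_w-1/2$, this reads

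$$nb=(N_{hw}-n/2)-D_w+\beta_wD.\tag{17}$$

It remains to show that $D$ is large compared with $D_w$. From (16) and item 3,

$$D_w\le B(b_++4\zeta).\tag{18}$$

For each target $t$, let $I_t$ contain, from each pair, a source with the smaller count $N_{ut}$. Then

$$\sum_{t\in T}\sum_{u\in I_t}N_{ut}=\frac12\sum_uN_{uT}-\frac Z2\le\frac{(1+\zeta)B}4-\frac Z2,\qquad\sum_{u\in I_t}F_u\ge\frac{(1-\zeta)B}2-D.$$

Since $\sum_{t\in T}\beta_t=1/2-b\in[0,1]$,

$$D\ge\sum_{t\in T}\sum_{u\in I_t}(F_u\beta_t-N_{ut})\ge\frac Z2-\frac{Bb}2-\zeta B-D.\tag{19}$$

Item 1 gives $\beta_w\ge1/4$. Inserting item 3, (18) and (19) into (17), we obtain

$$nb+2Bb_+\ge\frac Z{16}-6\zeta B\ge\frac Z{32}.$$

The last step uses item 4 and $\zeta B\le c_0^{-1/4}m\sqrt B$. It follows that $b>0$. Since $2B\le n$,

$$b\ge\frac Z{64n}\gtrsim\frac{m\sqrt B}n\gtrsim\sqrt\kappa\,\frac S{\sqrt n}.$$

As $\kappa$ is an absolute constant, this proves the theorem. □

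### A.4 Proof of Theorem 3

*Upper bound.* Fix $s$ and $f\in[0,1]^S$. For $0\le j<k/2$, the matrices $\widetilde P_j$ and $\widetilde P_{k-j}$ are independent, and

$$\xi_j:=\big((\widetilde P_j\widetilde P_{k-j}-P^k)f\big)(s)=\big((\widetilde P_j-P^j)\widetilde P_{k-j}f\big)(s)+\big(P^j(\widetilde P_{k-j}-P^{k-j})f\big)(s).$$

Conditionally on $\widetilde P_{k-j}$, Hoeffding's lemma bounds the moment generating function of the first term by $e^{\lambda^2/(8n)}$. The second term is a convex combination of centered empirical means, and obeys the same bound. Hence $\mathbb Ee^{\lambda\xi_j}\le e^{\lambda^2/(4n)}$.

The pairs $\{j,k-j\}$ are disjoint, so the $\lceil k/2\rceil$ variables $\xi_j$ are independent. Therefore

$$\Pr\big[((\overline P_k-P^k)f)(s)\ge t\big]\le e^{-nkt^2/2}.\tag{20}$$

Take a union bound over states, actions and indicator functions, allowing total failure probability $\delta/(2k^2)$ at delay $k$.

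*Lower bound.* We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12, after projecting an estimator to the nearest parameter). Suppose that parameters indexed by $\{\pm1\}^r$ are separated by at least $a$ times their Hamming distance, and that the data laws of neighbors are within total variation $v$. Then every estimator has expected error at least $ar(1-v)/4$ at some parameter.

Let $r=\lfloor(S-2)/2\rfloor$ and $\epsilon=\frac12\min\{1,\sqrt{r/(nk)}\}$. For $\sigma\in\{\pm1\}^r$, let a state $h$ move to states $t_i^\pm$ with probabilities $(1\pm\epsilon\sigma_i)/(2r)$. Each $t_i^\pm$ stays put with probability $1-1/k$ and otherwise moves to an absorbing state $z$. Any unused state moves to $z$. Then

$$P^j(h,t_i^\pm)=(1-1/k)^{j-1}\,\frac{1\pm\epsilon\sigma_i}{2r},$$

with $0^0=1$, and no other transition probability depends on $\sigma$. The Kullback–Leibler divergence between the data laws of neighbors is

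$$n\sum_{j=1}^K(1-1/k)^{j-1}\,\frac\epsilon r\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4nk\epsilon^2}r\le1.$$

By Pinsker's inequality we may take $v=1/\sqrt2$. Since $(1-1/k)^{k-1}\ge1/e$, the rows $P^k(h,\cdot)$ are separated in $\ell_1$ with $a=2\epsilon/(er)$. The expected error is therefore $\gtrsim\epsilon$. □

### A.5 Proof of Proposition 1

*(a)* The vector $v=(V^*+CH)/((1+C)H)$ lies in $[0,1]^S$. For either estimator $\check P$, let

$$\varepsilon=\max_{s,a,k}\ \max_{f\in\{R_a,v\}}\big|((\check P_{a,k}-P_a^k)f)(s)\big|.$$

At $Q^*$, the estimated and true Bellman operators differ by at most $H\varepsilon+(1+C)H\varepsilon$. Both are $\gamma$-contractions, so the estimated fixed point satisfies $\|\check Q-Q^*\|_\infty\le2(1+C)H^2\varepsilon$. Its greedy policy $\pi$ obeys

$$\|V^*-V^\pi\|_\infty\le2\|\check Q-Q^*\|_\infty+\gamma\|V^*-V^\pi\|_\infty.$$

The loss is thus at most $4(1+C)H^3\varepsilon$. For $\widetilde P$, bound $\varepsilon$ using (5) and a union bound. For $\overline P$, use (20) with failure probability $\delta/(2k^2)$ at delay $k$.

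*(b)* Start at $h$, and offer two actions. The action *treat* follows the hard chain and has zero reward. The action *wait* has the identity as its transition matrix, and a reward vector $R$ with $R(z)=0$ and $R(h)>0$.

Maximum likelihood recovers the identity exactly. The true rewards then have zero least-squares residual, and the delay-one samples make them the unique minimizer. So both ways of obtaining rewards return the true ones.

Let $C_K=C/(1-\gamma^K)$, the least possible discounted interaction cost, and let $\xi=C-(1-\gamma)C_K\in[0,C]$. By Lemmas 3 and 6, in both the true and the fitted model, *treat* sends $h$ into $Y$ and sends $Y\cup\{z\}$ to $z$. Each $y\in Y\cup\{z\}$ therefore has optimal value $HR(y)-C_K$ in both models.

Let $\theta$ be the mean of $R$ under the hub row of the model in question. After adding $C_K$, the best value at $h$ of a stationary deterministic policy is:

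- $HR(h)$, if it waits at $h$;
- $\gamma H\theta-\xi$, if it treats with delay one;
- at most $0$, if it treats with a longer delay.

In the relay environment, set $R=1$ on $T$, $R(h)=\gamma/4$, and $R=0$ elsewhere. The fitted model has $\theta\le1/8$, so its policy waits. The true model has $\theta=1$, so the loss is at least $\gamma H-\xi-\gamma H/4\ge\gamma H/2$.

In the slow progression environment, put $\epsilon=c_1S/\sqrt n$, which is at most $1/2$ by Theorem 2. Set $R(w)=1$, $R(h)=\gamma(1+\epsilon)/2-\xi/H\in(0,1]$, and $R=0$ elsewhere. The fitted model has $\theta\ge1/2+\epsilon$, so its policy treats with delay one. The true model has $\theta=1/2$, so the loss is at least $\gamma H\epsilon/2$. □
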